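\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,mathrsfs,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr F}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ez}{\epsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title[Rigidity of crystals by slicing]{Rigidity of crystalline almost minimizers:\\ a short proof by slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\F$ be a surface energy in $\R^n$ whose Wulff shape $K$ is a polyhedron. Figalli and Zhang proved that, for small $\ez$, every $\ez$-minimizer of $\F$ is a convex polyhedron with the same facet normals as $K$. We give a short proof of this theorem, based on the Wulff inequality in the hyperplanes parallel to the facets of $K$. It uses no regularity theory and no map between polyhedra.

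The argument passes through a direct proof of their linear stability inequality, and gives it with an absolute constant: if $|E|=|K|$ and $|E\Delta K|$ is small, then
$$\F(E)-\F(K^\ba)\ge \tfrac1{10}\,|E\Delta K^\ba|$$
for some polyhedron $K^\ba$ of volume $|K|$ obtained by shifting the facets of $K$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

According to Wulff \cite{W}, a crystal at equilibrium has the least surface energy among all bodies of its volume. To write down this energy, fix a surface tension, that is, a convex and positively $1$-homogeneous function $f\colon\R^n\to[0,\infty)$ vanishing only at the origin. A set of finite perimeter $E$, with reduced boundary $\partial^*E$ and outer normal $\nu_E$, then has energy
$$\F(E)=\int_{\partial^*E}f(\nu_E)\,d\Hn .$$
The \emph{Wulff shape} is the bounded open convex set $K\ni0$ with $f(\nu)=\sup_{x\in K}x\cdot\nu$. It satisfies $\F(K)=n|K|$, and its optimality is expressed by the \emph{Wulff inequality}
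\begin{equation}\label{wulff}
\F(E)\ge n|K|^{\frac1n}|E|^{\frac{n-1}n}\qquad\text{whenever }0<|E|<\infty;
\end{equation}
see \cite{T} or \cite[Chapter 20]{M}.

Sets that nearly attain equality in \eqref{wulff} are close to a Wulff shape. The sharp estimate is due to Fusco, Maggi and Pratelli \cite{FuMP} for the Euclidean perimeter, and to Figalli, Maggi and Pratelli \cite{FMP} for every $f$: if $|E|=|K|$, then
\begin{equation}\label{fmp}
\min_{y\in\R^n}|E\Delta(y+K)|^2\le C(n,K)\,\bigl(\F(E)-\F(K)\bigr).
\end{equation}
Versions that also control the normal were obtained by Neumayer \cite{N} and DeMason \cite{D}.

\medskip
Much more is true when $\F$ is \emph{crystalline}, meaning that $K$ is a polyhedron. We assume this from now on and write
$$K=\{f_*<1\},\qquad f_*(x)=\max_{1\le i\le N}\sigma_i\cdot x,$$
with one vector $\sigma_i$ for each facet. No symmetry or simplicity of $K$ is required. Shifting the facets produces the sets
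$$K^\ba=\{x:\sigma_i\cdot x<1+a_i\text{ for all }i\},\qquad
\mathscr C(K)=\{K^\ba:\ba\in\R^N,\ |\ba|<1,\ |K^\ba|=|K|\}.$$
As in \cite{FM,FZ}, a set of finite perimeter $E$ with $|E|=|K|$ is called an \emph{$(\ez,R)$-minimizer} if
$$\F(E)\le\F(G)+\ez|E\Delta G|$$
for all sets of finite perimeter $G$ that have volume $|K|$ and lie in
$$\mathcal N_{R,K}(E)=\Bigl\{x:\inf_{y\in E}f_*(x-y)\le R\Bigr\}.$$

Our purpose is to give a simple proof of the following theorem of Figalli and Zhang \cite[Theorem 1.1]{FZ}, whose planar case goes back to Figalli and Maggi \cite[Theorem 7]{FM}. It is stated in \cite{FZ} for $R\ge n+1$.

\begin{thm}\label{main}
Let $\F$ be crystalline with Wulff shape $K$. There is $\ez_0=\ez_0(n,K)>0$ with the following property. If $0<\ez\le\ez_0$, $R\ge1$, and $E$ is an $(\ez,R)$-minimizer with $|E|=|K|$, then a translate of $E$ agrees, up to a null set, with some $K^\ba\in\mathscr C(K)$.
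\end{thm}

By \cite[Corollary 2]{FM}, crystals of small mass in a locally bounded confining potential are, after rescaling, $(\ez,n+1)$-minimizers with $\ez$ small. They are therefore exactly polyhedral \cite[Corollary 1.2]{FZ}.

Figalli and Zhang deduced from Theorem \ref{main} a linear stability inequality \cite[Theorem 1.4]{FZ}, using the selection principle of \cite{CL}. We go in the opposite direction: we prove the inequality directly, and Theorem \ref{main} follows by taking $K^\ba$ as a competitor.

\begin{thm}\label{stab}
Let $n\ge2$, and let $\F$ be crystalline with Wulff shape $K$. There is $\delta_0=\delta_0(n,K)>0$ such that every set of finite perimeter $E$ with $|E|=|K|$ and $|E\Delta K|\le\delta_0$ satisfies
$$\F(E)-\F(K^\ba)\ge\tfrac1{10}\,|E\Delta K^\ba|$$
for some $K^\ba\in\mathscr C(K)$ contained in $\frac32K$.
\end{thm}

The reason behind the proof is the following. The Lagrange multiplier of the volume constraint at $K$ is $n-1$, so the relevant quantity is $\F(E)-(n-1)|E|$. Consider a thin layer of $E$ parallel to a facet, whose area is $\alpha$ times that of the facet. By the Wulff inequality in dimension $n-1$, this layer contributes at least a multiple of
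$$\alpha^{\frac{n-2}{n-1}}-\alpha .$$
On $[0,1]$ this function vanishes at the two endpoints and grows at least linearly away from each. Hence one gains, at a linear rate, by removing the layers that are mostly empty and by completing those that are mostly full. We place each facet at the last level where $\alpha>\frac12$, cut off what is outside the resulting polyhedron, and fill what is inside. The filling is done one Wulff shape at a time. This keeps the inequality on the layers sharp, and makes the combinatorial type of the polyhedron irrelevant.

The closest earlier argument is that of \cite{FZ}, the only one we know in dimension $n\ge3$. From \cite[Sections 3.2--3.3]{FZ} we take the ideas of working in the cones over the facets, of bounding $f$ from below by means of a single facet, and of slicing parallel to that facet. There the slices are estimated by relative isoperimetric inequalities with unspecified constants, and the main term comes from a calibration. That proof selects $K^\ba$ by a Lipschitz inverse function theorem, builds a possibly degenerate map $\partial K^\ba\to\partial K$, and relies on a weighted Poincar\'e inequality, on the uniform closeness theorem of \cite{FM}, and on the Lipschitz approximation of almost minimizers in \cite{ANP}. Here the sharp constant on the slices yields the main term and the gain together, and none of these tools is needed. Besides basic facts on sets of finite perimeter we use only \eqref{wulff} and, once, to choose the translation, \eqref{fmp}. Our $K^\ba$ need not be the one selected in \cite{FZ}.

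Slicing and induction on the dimension is of course a classical route to isoperimetric inequalities; see \cite[Appendix B]{FK} for the case of a cube. In the plane, a related linear estimate near a single side was recently proved by Kim \cite[Proposition 3.9]{K}.

\medskip
Section \ref{sec:ops} contains the cutting and filling lemmas. They are combined in Section \ref{sec:stab} to prove Theorem \ref{stab}, from which Theorem \ref{main} is derived in Section \ref{sec:main}. Two elementary lemmas are proved in the appendix.

\section{Cutting and filling a set of finite perimeter}\label{sec:ops}

In this section and the next, $n\ge2$. The letters $c,C$ stand for positive constants depending only on $n$ and $K$, and $A,B$ for sets of finite perimeter and finite volume. We write $\F(A;U)$ for the integral of $f(\nu_A)$ over $\partial^*A\cap U$.

We shall use the following standard facts from \cite{M}. The energy $\F$ is lower semicontinuous in $L^1$, and $\int_{\partial^*A}\nu_A\,d\Hn=0$. Up to $\Hn$-null sets, the reduced boundary of the intersection of two sets $X,Y$ of locally finite perimeter is
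\begin{equation}\label{cap}
\partial^*(X\cap Y)=(\partial^*X\cap Y^{(1)})\cup(\partial^*Y\cap X^{(1)})\cup\{\nu_X=\nu_Y\},
\end{equation}
with the inherited normals, where $X^{(1)}$ is the set of points of density one \cite[Theorem 16.3]{M}. Together with the same formula for the complements, this gives
\begin{equation}\label{submod}
\F(A\cup B)+\F(A\cap B)\le\F(A)+\F(B).
\end{equation}
Finally, let $e$ be a unit vector and let $\nu'$ denote the projection of $\nu$ on $e^\perp$. Almost every slice $A_t=A\cap\{x\cdot e=t\}$ has finite perimeter in its hyperplane, and for every surface tension $g$ on $e^\perp$
\begin{equation}\label{coarea}
\int_{\partial^*A}g(\nu_A')\,d\Hn=\int_\R\int_{\partial^*A_t}g(\nu_{A_t})\,d\mathcal H^{n-2}\,dt;
\end{equation}
see \cite[Theorems 18.8 and 18.11]{M}.

Let $S_i=\overline K\cap\{\sigma_i\cdot x=1\}$ be the $i$-th facet and $\nu_i=\sigma_i/|\sigma_i|$ its normal, so that $f(\nu_i)=1/|\sigma_i|$. Set
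$$H_i^s=\{x:\sigma_i\cdot x<s\},\qquad w_i=f(\nu_i)\Hn(S_i),\qquad
\alpha_i(A,s)=\frac{\Hn(A\cap\partial H_i^s)}{\Hn(S_i)}.$$
Then $\F(K)=\sum_iw_i$, and $|A|=w_i\int_\R\alpha_i(A,s)\,ds$ for each $i$. We attach to each facet its own energy,
$$f_i(\nu)=\max_{y\in S_i}y\cdot\nu,\qquad \F_i(A)=\int_{\partial^*A}f_i(\nu_A)\,d\Hn,$$
and note that $f_i\le f$ and $f_i(-\nu_i)=-f(\nu_i)$.

Put $\theta=\frac{n-2}{n-1}$, with the convention $0^\theta=0$ also when $n=2$. The convex function $\alpha^{-1/(n-1)}$ lies above its tangent at $\alpha=1$, whence
\begin{equation}\label{tangent}
(n-1)\alpha^\theta\ge(n-1)\alpha+\alpha(1-\alpha)\qquad\forall\,\alpha\ge0.
\end{equation}

\begin{lem}\label{slice}
For every $A$ and every $i$,
$$\F_i(A)\ge(n-1)\,w_i\int_\R\alpha_i(A,s)^\theta\,ds .$$
\end{lem}

\begin{proof}
Pick $z$ in the relative interior of $S_i$. The function $g(\nu)=f_i(\nu)-z\cdot\nu$ is the support function of $S_i-z\subset\nu_i^\perp$. It therefore depends only on the projection of $\nu$ on $\nu_i^\perp$, where it is a surface tension whose Wulff shape has measure $\Hn(S_i)$. Since $\int_{\partial^*A}\nu_A\,d\Hn=0$, formula \eqref{coarea} with $e=\nu_i$ and the Wulff inequality in dimension $n-1$ give
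$$\F_i(A)=\int_{\partial^*A}g(\nu_A')\,d\Hn\ge(n-1)\,\Hn(S_i)^{\frac1{n-1}}\int_\R\Hn(A_t)^\theta\,dt .$$
Now substitute $t=f(\nu_i)s$.
\end{proof}

To keep track of our modifications, we write
$$A\succeq B\qquad\text{if}\qquad\F(A)-\F(B)\ge(n-1)\bigl(|A|-|B|\bigr)+\tfrac14|A\Delta B| .$$
This relation is transitive by the triangle inequality. By lower semicontinuity, if $A\succeq B_k$ for all $k$ and $B_k\to B$ in $L^1$, then $A\succeq B$.

\begin{lem}[Cutting]\label{cut}
Fix $A$ and $i$.
\begin{enumerate}
\item[(a)] If $\alpha_i(A,s)\le\frac12$ for a.e.\ $s>h$, then $A\succeq A\cap H_i^h$.
\item[(b)] For all $s<t$ outside a null subset of $\R$,
$$w_i\bigl(\alpha_i(A,t)-\alpha_i(A,s)\bigr)\le\F(A)-\F(A\cap H_i^s).$$
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{cap}, and since $f_i\le f$ and $f_i(-\nu_i)=-f(\nu_i)$, for a.e.\ $t$ we have
\begin{align}
\F(A\cap H_i^t)&=\F(A;H_i^t)+w_i\,\alpha_i(A,t),\label{below}\\
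\F_i(A\setminus H_i^t)&\le\F(A;\R^n\setminus H_i^t)-w_i\,\alpha_i(A,t).\nonumber
\end{align}
Adding these and applying Lemma \ref{slice} to $A\setminus H_i^t$, we find
\begin{equation}\label{cutineq}
\F(A)-\F(A\cap H_i^t)\ge(n-1)\,w_i\int_t^\infty\alpha_i(A,s)^\theta\,ds\ge0 .
\end{equation}
Under the assumption of (a) and for $t>h$, the middle term is at least $(n-\frac12)|A\setminus H_i^t|$ by \eqref{tangent}. Thus $A\succeq A\cap H_i^t$, and (a) follows as $t\downarrow h$.

For (b), use \eqref{cutineq} and then \eqref{below} at the levels $t$ and $s$:
\[
\F(A)\ge\F(A\cap H_i^t)\ge\F(A;H_i^s)+w_i\,\alpha_i(A,t)=\F(A\cap H_i^s)+w_i\bigl(\alpha_i(A,t)-\alpha_i(A,s)\bigr).\qedhere
\]
\end{proof}

\begin{lem}[Filling]\label{fill}
Let $W=p+rK$ with $p\in\R^n$ and $r>0$, and set
$$\beta_i(\rho)=\frac{\Hn\bigl(A\cap(p+\rho S_i)\bigr)}{\Hn(\rho S_i)},\qquad\rho_0=\frac{n-4/3}{n-5/4}<1 .$$
Suppose that, for every $i$ and a.e.\ $\rho\in(0,r)$,
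\begin{equation}\label{fillhyp}
\text{either}\quad\beta_i(\rho)=1,\qquad\text{or}\quad\beta_i(\rho)\ge\tfrac13\ \text{ and }\ \rho\ge\rho_0 .
\end{equation}
Then $A\succeq A\cup W$.
\end{lem}

\begin{proof}
We may take $p=0$. Let $B=A\cap W$, and let $V_i$ be the interior of the convex cone generated by $S_i$. An outer normal $\nu$ to this cone satisfies $y\cdot\nu\le0$ for all $y\in S_i$, that is, $f_i(\nu)\le0$. Hence \eqref{cap} gives $\F_i(B\cap V_i)\le\F(B;V_i)$. The cones $V_i$ are disjoint, and $\alpha_i(B\cap V_i,\rho)=\beta_i(\rho)\rho^{n-1}$ for $0<\rho<r$. So, by Lemma \ref{slice},
$$\F(B)\ge\sum_iw_i\int_0^r(n-1)\,\beta_i^\theta\,\rho^{n-2}\,d\rho .$$
With $1$ in place of $\beta_i$, the right-hand side equals $r^{n-1}\F(K)=\F(W)$. Using in turn \eqref{submod}, \eqref{tangent} and \eqref{fillhyp}, we obtain
\begin{align*}
\F(A\cup W)-\F(A)\le\F(W)-\F(B)&\le\sum_iw_i\int_0^r(n-1-\beta_i)(1-\beta_i)\,\rho^{n-2}\,d\rho\\
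&\le\bigl(n-\tfrac54\bigr)\sum_iw_i\int_0^r(1-\beta_i)\,\rho^{n-1}\,d\rho=\bigl(n-\tfrac54\bigr)|W\setminus A| .
\end{align*}
This is the relation $A\succeq A\cup W$.
\end{proof}

\section{Proof of Theorem \ref{stab}}\label{sec:stab}

Let $\tau>0$ be small, depending only on $n$ and $K$. We write $o(1)$ for quantities that tend to $0$ with $\tau$, at a rate depending only on $n$ and $K$. Let $\eta\in(0,\tau]$ be given by Lemma \ref{cover} with $r=1-\tau$, and then let $\delta_0\in(0,\eta]$ be given by Lemma \ref{trunc}.

Let $E$ be as in the theorem. If $\F(E)\ge\F(K)+\eta$, we simply take $K^\ba=K$. Otherwise Lemma \ref{trunc} provides a set $G$ with
\begin{equation}\label{G}
E\succeq G,\qquad(1-\eta)K\subset G\subset(1+\eta)K,\qquad\F(G)\le\F(K)+\eta .
\end{equation}
We shall find a polyhedron $P$ such that $G\succeq G\cup P\succeq P$.

\subsection{Choice of the polyhedron}
Define
$$h_i=\operatorname{ess\,sup}\bigl\{s:\alpha_i(G,s)>\tfrac12\bigr\},\qquad P=\bigcap_{i=1}^NH_i^{h_i}.$$
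By \eqref{G}, we have $\alpha_i(G,s)=0$ for $s>1+\eta$, and $\alpha_i(G,s)\ge s^{n-1}$ for $0<s<1-\eta$. As $\eta$ is small, it follows that $|h_i-1|\le\eta$.

The slices just below $h_i$ cannot be much less than half full. Indeed, for $0<s<h_i$ the set $G\cap H_i^s$ contains $\min\{s,1-\eta\}K$, so \eqref{wulff} and \eqref{G} give
$$\F(G)-\F(G\cap H_i^s)\le\eta+\bigl(1-\min\{s,1-\eta\}^{n-1}\bigr)\F(K)\le C\bigl(\tau+|1-s|\bigr).$$
The levels $t>s$ with $\alpha_i(G,t)>\frac12$ form a set of positive measure. Therefore Lemma \ref{cut}(b) yields
\begin{equation}\label{half}
\alpha_i(G,s)\ge\tfrac12-C\bigl(\tau+|1-s|\bigr)\qquad\text{for a.e. }s\in(0,h_i).
\end{equation}

\subsection{Estimate inside $P$}
Consider any Wulff shape $W=p+(1-\tau)K$ contained in $P$. We check that $G$ and $W$ satisfy \eqref{fillhyp}. The inclusion $W\subset P$ means that $\sigma_i\cdot p+1-\tau\le h_i$ for all $i$. In particular $f_*(p)\le2\tau$, and so $|p|\le C\tau$.

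If $\rho<1-3\tau$, then $p+\rho S_i\subset(1-\tau)K\subset G$, and $\beta_i(\rho)=1$.

If $1-3\tau\le\rho<1-\tau$, then $\rho\ge\rho_0$ for $\tau$ small. The set $p+\rho S_i$ lies in $\partial H_i^s$, where $s=\sigma_i\cdot p+\rho$ satisfies $s<h_i$ and $|1-s|\le C\tau$. Both $p+\rho S_i$ and $G\cap\partial H_i^s$ are contained in the section $(1+\eta)K\cap\partial H_i^s$. By compactness this section lies within distance $o(1)$ of $S_i$, so its area is at most $(1+o(1))\Hn(S_i)$. By inclusion--exclusion and \eqref{half}, for a.e.\ such $\rho$,
$$\beta_i(\rho)\ge\rho^{n-1}\beta_i(\rho)\ge\alpha_i(G,s)+\rho^{n-1}-1-o(1)\ge\tfrac12-o(1)\ge\tfrac13 .$$

This proves \eqref{fillhyp} for $G$, and hence for every set containing $G$. By Lemma \ref{cover}, $P$ is a union of such open sets $W$, and thus of countably many of them, say $W_1,W_2,\dots$ Repeated use of Lemma \ref{fill} gives $G\succeq G\cup W_1\cup\dots\cup W_k$ for all $k$. Letting $k\to\infty$, we get
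\begin{equation}\label{inside}
G\succeq G\cup P .
\end{equation}

\subsection{Estimate outside $P$}
By the definition of $h_i$, every $A\subset G\cup P$ satisfies $\alpha_i(A,s)\le\frac12$ for a.e.\ $s>h_i$. We may therefore intersect $G\cup P$ with $H_1^{h_1},\dots,H_N^{h_N}$ in succession, applying Lemma \ref{cut}(a) each time. The result is
\begin{equation}\label{outside}
G\cup P\succeq P .
\end{equation}

\subsection{Conclusion}
By \eqref{G}, \eqref{inside} and \eqref{outside} we have $E\succeq P$, that is,
\begin{equation}\label{EP}
\F(E)-\F(P)\ge(n-1)\bigl(|E|-|P|\bigr)+\tfrac14|E\Delta P| .
\end{equation}
It remains to correct the volume. Choose $\lambda=1+o(1)$ with $|\lambda P|=|K|$. Then $\lambda P=K^\ba$ with $a_i=\lambda h_i-1=o(1)$, so $K^\ba\in\mathscr C(K)$ and $K^\ba\subset\frac32K$. If $m_i$ is the area of the facet of $P$ with normal $\nu_i$, then $\F(P)=\sum_if(\nu_i)m_i$ and $n|P|=\sum_ih_if(\nu_i)m_i$. Hence $\F(P)=(n+o(1))|P|$. Since $|E|-|P|=(\lambda^n-1)|P|$, it follows that
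\begin{equation}\label{dilate}
\F(K^\ba)-\F(P)=(\lambda^{n-1}-1)\F(P)=\bigl(n-1+o(1)\bigr)\bigl(|E|-|P|\bigr).
\end{equation}
One of the sets $P$, $K^\ba$ contains the other, so
$$|P\Delta K^\ba|=\bigl||E|-|P|\bigr|\le|E\Delta P|,\qquad\text{and thus}\qquad|E\Delta K^\ba|\le2|E\Delta P| .$$
Subtracting \eqref{dilate} from \eqref{EP}, we conclude that for $\tau$ small
$$\F(E)-\F(K^\ba)\ge\bigl(\tfrac14-o(1)\bigr)|E\Delta P|\ge\tfrac15|E\Delta P|\ge\tfrac1{10}|E\Delta K^\ba| .$$
Theorem \ref{stab} is proved.\qed

\section{Proof of Theorem \ref{main}}\label{sec:main}

For any $x\in E$, the set $x+K$ lies in $\mathcal N_{1,K}(E)$ and is thus a competitor. Hence
$$\F(E)\le\F(K)+2\ez|K| .$$
If $n=1$ this already finishes the proof, because $\F(E)/\F(K)$ is then the number of intervals forming $E$. Let $n\ge2$, and put $U=\frac14\bigl(K\cap(-K)\bigr)$. By \eqref{fmp}, if $\ez_0$ is small we can translate $E$ so that
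$$|E\Delta K|<\min\{\delta_0,|U|\}.$$

We claim that $\frac32K\subset\mathcal N_{1,K}(E)$. Given $x\in\frac32K$, the set $\frac x2+U$ is contained in $K$ and has measure larger than $|K\setminus E|$. So $E$ contains a point $y=\frac x2+u$ with $u\in U$. Then $x-y=\frac x2-u\in K$, which proves the claim.

Consequently the polyhedron $K^\ba$ of Theorem \ref{stab} is a competitor for $E$, and
$$\tfrac1{10}|E\Delta K^\ba|\le\F(E)-\F(K^\ba)\le\ez\,|E\Delta K^\ba| .$$
Taking $\ez_0<\frac1{10}$ forces $|E\Delta K^\ba|=0$.\qed

\appendix
\section{Technical results}

The first lemma is the usual truncation argument for perimeters, which goes back to De Giorgi and Almgren. For almost minimizers, compare \cite[Theorem 5]{FM}.

\begin{lem}\label{trunc}
Let $\eta\in(0,1)$. If $\delta_0=\delta_0(n,K,\eta)>0$ is small enough, then for every set of finite perimeter $E$ with $|E\Delta K|\le\delta_0$ there is a set of finite perimeter $G$ such that
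$$(1-\eta)K\subset G\subset(1+\eta)K,\qquad\F(E)-\F(G)\ge n|E\Delta G| .$$
In particular, $E\succeq G$ and $\F(G)\le\F(E)$.
\end{lem}

\begin{proof}
For $0<t<\eta$ set
$$G_t=\bigl(E\cup(1-t)K\bigr)\cap(1+t)K,\qquad m(t)=|E\Delta G_t|\le\delta_0,$$
and
$$\Gamma_t=\partial^*E\cap\{|f_*-1|>t\},\qquad\Sigma_t=(E\Delta K)\cap\{|f_*-1|=t\}.$$
Up to a null set, $E\Delta G_t=(E\Delta K)\cap\{|f_*-1|>t\}$. By the coarea formula, $m$ is nonincreasing and absolutely continuous, with $\Hn(\Sigma_t)\le C|m'(t)|$ for a.e.\ $t$. By \eqref{cap}, for a.e.\ $t$ the reduced boundary of $G_t$ is obtained from that of $E$ by replacing $\Gamma_t$ with $\Sigma_t$, and the reduced boundary of $E\Delta G_t$ is $\Gamma_t\cup\Sigma_t$. The isoperimetric inequality for $E\Delta G_t$ then gives
$$\F(E)-\F(G_t)\ge c\,\Hn(\Gamma_t)-C\,\Hn(\Sigma_t)\ge c\,m(t)^{\frac{n-1}n}-C|m'(t)| .$$
Suppose that $\F(E)-\F(G_t)<n\,m(t)$ for every $t\in(0,\eta)$. Then $m>0$ on $(0,\eta)$. For $\delta_0$ small the term $n\,m$ is absorbed by $c\,m^{(n-1)/n}$, and we get $(m^{1/n})'\le-c$ a.e. Integration gives $\delta_0^{1/n}\ge c\,\eta$, which is false for $\delta_0$ small. So one of the sets $G_t$ has the required properties.
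\end{proof}

The second lemma is a form of Shephard's criterion for Minkowski summands of polytopes \cite{Sh}; see also \cite[Section 3.2]{Sch}. The case we need has a direct proof.

\begin{lem}\label{cover}
Let $r\in(0,1)$. If $\eta=\eta(K,r)>0$ is small enough and $|h_i-1|\le\eta$ for all $i$, then $P=\bigcap_iH_i^{h_i}$ is a union of translates of $rK$.
\end{lem}

\begin{proof}
Given $x\in P$, it suffices to find $z\in\overline K$ such that
\begin{equation}\label{slack}
r(1-\sigma_i\cdot z)<h_i-\sigma_i\cdot x\qquad\forall\,i=1,\dots,N .
\end{equation}
Indeed, the inequalities are strict, so we may move $z$ into $K$, and then $x\in x+r(K-z)\subset P$.

Suppose that no such $z$ exists for some sequence of heights $h_i^k\to1$ and of points $x_k$ in the corresponding polyhedra. Along a subsequence, $x_k$ converges to a point $z\in\overline K$. We test \eqref{slack} with this $z$. If $\sigma_i\cdot z=1$, the left-hand side is zero and the right-hand side is positive. If $\sigma_i\cdot z<1$, the right-hand side tends to $1-\sigma_i\cdot z>r(1-\sigma_i\cdot z)$. Thus \eqref{slack} holds for large $k$, a contradiction.
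\end{proof}

\begin{thebibliography}{99}

\bibitem{ANP} L. Ambrosio, M. Novaga, E. Paolini, \emph{Some regularity results for minimal crystals}, ESAIM Control Optim. Calc. Var. \textbf{8} (2002), 69--103.

\bibitem{CL} M. Cicalese, G. P. Leonardi, \emph{A selection principle for the sharp quantitative isoperimetric inequality}, Arch. Ration. Mech. Anal. \textbf{206} (2012), 617--643.

\bibitem{D} K. DeMason, \emph{A strong form of the quantitative Wulff inequality for crystalline norms}, arXiv:2402.06813.

\bibitem{FM} A. Figalli, F. Maggi, \emph{On the shape of liquid drops and crystals in the small mass regime}, Arch. Ration. Mech. Anal. \textbf{201} (2011), 143--207.

\bibitem{FMP} A. Figalli, F. Maggi, A. Pratelli, \emph{A mass transportation approach to quantitative isoperimetric inequalities}, Invent. Math. \textbf{182} (2010), 167--211.

\bibitem{FZ} A. Figalli, Y. R.-Y. Zhang, \emph{Strong stability for the Wulff inequality with a crystalline norm}, Comm. Pure Appl. Math. \textbf{75} (2022), 422--446. Numbering as in arXiv:1910.09515.

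\bibitem{FK} M. Friedrich, L. Kreutz, \emph{A proof of finite crystallization via stratification}, arXiv:2209.14880.

\bibitem{FuMP} N. Fusco, F. Maggi, A. Pratelli, \emph{The sharp quantitative isoperimetric inequality}, Ann. of Math. (2) \textbf{168} (2008), 941--980.

\bibitem{K} E. Kim, \emph{Area-preserving crystalline curvature flow in two dimensions}, arXiv:2606.06911.

\bibitem{M} F. Maggi, \emph{Sets of finite perimeter and geometric variational problems}, Cambridge University Press, 2012.

\bibitem{N} R. Neumayer, \emph{A strong form of the quantitative Wulff inequality}, SIAM J. Math. Anal. \textbf{48} (2016), 1727--1772.

\bibitem{Sch} R. Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Sh} G. C. Shephard, \emph{Decomposable convex polyhedra}, Mathematika \textbf{10} (1963), 89--95.

\bibitem{T} J. E. Taylor, \emph{Crystalline variational problems}, Bull. Amer. Math. Soc. \textbf{84} (1978), 568--588.

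\bibitem{W} G. Wulff, \emph{Zur Frage der Geschwindigkeit des Wachsthums und der Aufl\"osung der Krystallfl\"achen}, Z. Kristallogr. \textbf{34} (1901), 449--530.

\end{thebibliography}

\end{document}
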